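# Two Is the Sharp Gain for Near-Optimal QP Safety Filters with a Safe Nominal Goal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubling the correction of a CBF-QP safety filter is known to make it optimal for a cost that is built from the filter itself. What if the cost is fixed beforehand, as the total intervention $\int_0^\infty|u-u_0|^2dt$? Can a myopic filter then compete with the best safe control, and does the factor of two still matter? We answer these questions for smooth control-affine systems with unconstrained inputs of full rank, a compact safe set with a strict barrier condition, and a nominal feedback whose attractor is interior to the safe set and attracts all of it. For every gain $\beta>1$ on the QP correction, we identify the least cost attainable by choice of the barrier function. For $\beta\ge2$ it is the true state-constrained optimum. One sequence of smooth barriers, which depend on the nominal feedback and agree with the given barrier near the boundary, attains it in the limit from almost every initial state. For $1<\beta<2$ the worst-case loss is exactly the factor $\beta^2/(4(\beta-1))$, and for the standard QP it is infinite. For driftless systems, every gain below two leaves a gap, uniform over all barriers, at each state whose optimal cost is positive and finite.

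## I. Introduction

### A. Myopia of the CBF-QP

The safety filter of Ames, Xu, Grizzle, and Tabuada [1] solves a quadratic program (QP) at each instant. It makes the smallest change to a nominal input $u_0$ that satisfies the inequality of a control barrier function (CBF). A small change now can force a large one later, and the filter can even stall at an undesired equilibrium [2].

One response is to replace the filter, using prediction [3], density functions [4], or approximate dynamic programming [5]. The recent discrete-time design [6] addresses the cumulative intervention directly. It adds a learned cost-to-go to the filter and bounds the loss relative to the best policy that obeys a fixed CBF inequality.

Another response is to keep the filter and tune or learn its barrier [7]. Converse theorems say when a barrier exists [8], but not how well the best barrier performs. That is the question studied here.

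### B. The factor of two

Krstic [9] showed that the QP correction, multiplied by any $\beta\ge2$, is *inverse* optimal over the infinite horizon. Lyu, Hong, Xie, and Krstic [10] added a converse theorem and gain margins. These results parallel those for stabilization [11], [12]. In them, the weights in the cost are computed from the barrier and the filter, so different filters are optimal for different costs. They do not compare a filter with other safe controls under a common cost. Nor do they tell whether the number two belongs to the problem or to the method.

We fix the cost and find the same threshold.

### C. Framework

We keep the layered scenario of [9]. The plant, the safe set, and the nominal feedback are given. So are the class $\mathcal K$ function and the gain. The safety designer chooses only the shape of the barrier in the interior of the safe set.

Unlike [9], we assume that the nominal goal is safe, although the nominal transient need not be. An unsafe setpoint generally requires permanent intervention, and then every safe control has infinite cost.

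### D. Preview: the single integrator

Let $\dot x=u$. In the safe set, $u=0$ satisfies every CBF inequality. The QP therefore projects $u_0$ onto a half-space containing the origin, and its output lies in the ball with diameter $[0,u_0]$. With gain $\beta$, the output lies in the ball with diameter $[(1-\beta)u_0,\,u_0]$, whatever the barrier.

Now move at speed $s$ in a direction making an angle $\vartheta$ with $u_0$. The intervention cost per unit length is
$$s+\frac{|u_0|^2}{s}-2|u_0|\cos\vartheta ,$$
which is least at $s=|u_0|$. Optimal velocities thus lie on the sphere $|u|=|u_0|$. The ball contains this sphere when $\beta\ge2$. When $\beta<2$, they meet only at $u_0$.

The same number appears in the Hamilton–Jacobi–Bellman equation $L_{f+gu_0}V=\frac14|L_gV|^2$. Where $V$ is smooth, the optimal correction $-\frac12(L_gV)^T$ is twice the QP correction for the "barrier" $-V$ with zero decay rate. Identities of this kind are known for min-norm stabilizers [11], [13].

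This identity does not settle the question. The value function is generally not smooth, the safe set is not one of its sublevel sets, and a zero decay rate is not of class $\mathcal K$. The identity also says nothing about other gains and other barriers.

### E. Contributions and organization

Table I summarizes the main theorem, stated in Section II. Section III gives an exact formula for the least cost at each gain $\beta>1$. Sections IV–VI prove it and compare it with the true optimum. Section VII proves the lower bounds for $\beta<2$, and Section VIII draws consequences for barrier tuning.

**Table I.** Best cost over all barriers, under Assumptions 1 and 2. "Optimal" means in the limit, from almost every state. "Strict gap" holds wherever the optimal cost is positive and finite.

| | $\beta=1$ | $1<\beta<2$ | $\beta\ge2$ |
|---|---|---|---|
| worst case over all systems | infinite loss | factor $\frac{\beta^2}{4(\beta-1)}$ | optimal |
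| driftless or fully actuated | strict gap | strict gap | optimal |
| rest states form a null set | not treated | optimal | optimal |

Several tools are borrowed. Retiming a path is standard for the Freidlin–Wentzell action [14]. Writing a feedback as a flux divided by a density is due to Rantzer [15], and Kunisch and Vásquez-Varas [16] obtain smooth near-optimal feedback by another route. The Appendix uses Soner's device [17] for moving a trajectory off the boundary. Section VI follows the pattern of the $h$-principle [18]: first find a covector field that does the job, then replace it by a gradient. The main new step is that replacement, which rests on a monotonicity property of the QP formula for $\beta>1$.

*Notation.* Smooth means $C^\infty$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $a_+=\max\{0,a\}$. The letters $c,C$ denote positive constants that may change from line to line.

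## II. Direct Optimality of Scaled QP Filters

Consider $\dot x=f(x)+g(x)u$ with $x\in\mathbb R^n$, $n\ge2$, $u\in\mathbb R^m$, and a nominal feedback $u_0(x)$. With $F=f+gu_0$ and $v=u-u_0$,
$$\dot x=F(x)+g(x)v. \tag{1}$$
Let $\mathcal C=\{h_0\ge0\}$ be the safe set and $\Omega=\{h_0>0\}$.

**Assumption 1.** The functions $f,g,u_0,h_0$ are smooth, $\mathcal C$ is compact, and $g$ has rank $m$ on $\mathcal C$. If $h_0(x)=0$ and $L_gh_0(x)=0$, then $L_Fh_0(x)>0$.

**Assumption 2.** The system $\dot x=F(x)$ has a compact asymptotically stable set $\mathcal A\subset\Omega$ whose region of attraction contains $\mathcal C$.

Fix any smooth, strictly increasing $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$.

**Definition 1.** The class $\mathcal H$ consists of the smooth functions $h$ that are positive on $\Omega$, equal $h_0$ outside a compact subset of $\Omega$, and satisfy on $\mathcal C$
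$$L_gh=0\quad\Rightarrow\quad \omega:=L_Fh+\alpha(h)>0. \tag{2}$$

For $h\in\mathcal H$ and $\beta\ge1$, the scaled QP filter is
$$v=\beta\,(L_gh)^T\,\frac{\max\{0,-\omega\}}{|L_gh|^2}, \tag{3}$$
with $v=0$ where $L_gh=0$. It is locally Lipschitz and gives $\dot h\ge-\alpha(h)$, so it keeps $\Omega$ forward invariant. Its cost from $x_0\in\Omega$ is
$$J_\beta(h,x_0)=\int_0^\infty|v|^2dt.$$
The benchmark is the optimum over all safe controls:
$$V^*(x_0)=\inf\Big\{\int_0^\infty|v|^2dt:\ v\in L^2,\ x(t)\in\mathcal C\ \ \forall t\ge0\Big\}.$$

Let $E=\{x\in\mathcal C: f(x)\in\operatorname{Im}g(x)\}$ be the set of *rest states*, at which some input stops the plant. Driftless and fully actuated plants have $E=\mathcal C$. For force-controlled mechanical systems, $E$ lies in the set of zero velocities, so $|E|=0$. Define
$$\Lambda(\beta)=\frac{\beta^2}{4(\beta-1)}\quad(1<\beta<2),\qquad \Lambda(\beta)=1\quad(\beta\ge2).$$

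**Theorem 1.** Let Assumptions 1 and 2 hold.

(a) For each $\beta>1$ there is a sequence $h_i\in\mathcal H$ such that, for almost every $x\in\Omega$,
$$V^*(x)\le\lim_{i\to\infty}J_\beta(h_i,x)\le\Lambda(\beta)V^*(x).$$
In particular, the limit is $V^*(x)$ when $\beta\ge2$.

(b) If $|E|=0$, the limit is $V^*(x)$ almost everywhere for every $\beta>1$.

(c) If $E=\mathcal C$ and $1\le\beta<2$, there is $c>0$ such that, for all $h\in\mathcal H$ and all $x\in\Omega$ with $V^*(x)<\infty$,
$$J_\beta(h,x)\ge V^*(x)+c\,\frac{V^*(x)^2}{1+V^*(x)}.$$

(d) The factor $\Lambda(\beta)$ cannot be lowered, even for the planar single integrator with $u_0=-x$. For $\beta=1$ no finite factor is valid.

We use one converse theorem throughout [19], [20]. Under Assumption 2, there is a smooth proper function $U\ge0$ on the region of attraction that vanishes exactly on $\mathcal A$ and satisfies $L_FU<0$ elsewhere. Scale it so that $\{U\le4\}\subset\Omega$. From this set no intervention is needed.

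On $\mathcal C\cap\{U\ge1\}$ we have $\dot U\le-c+C|v|^2$. Hence a safe trajectory of finite cost reaches $\{U\le1\}$, and its first entry time $T$ satisfies
$$T\le C\Big(1+\int_0^T|v|^2dt\Big). \tag{4}$$

## III. The Least Cost at a Given Gain

Split the nominal vector field as
$$F=gw+F^\perp,\qquad w=(g^Tg)^{-1}g^TF .$$
Then $g^TF^\perp=0$ and $E=\{F^\perp=0\}$. Put
$$Q_\beta(x,v)=|v|^2+\beta\,w(x)\cdot v .$$
Let $V_\beta(x_0)$ be the infimum of $\int_0^\infty|v|^2dt$ over the controls that keep $x(t)\in\Omega$ and obey
$$Q_\beta(x(t),v(t))\le0\quad\text{for almost every $t$ with } x(t)\in E. \tag{5}$$
Neither $h$ nor $\alpha$ appears in (5). The next theorem says that this one constraint accounts for the whole cost of using a scaled QP.

**Theorem 2.** Let Assumptions 1 and 2 hold and let $\beta>1$. Then $J_\beta(h,x)\ge V_\beta(x)$ for all $h\in\mathcal H$ and $x\in\Omega$. Moreover, there is a sequence $h_i\in\mathcal H$ with $J_\beta(h_i,x)\to V_\beta(x)$ for almost every $x\in\Omega$.

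**Proof of the inequality.** The vector $\bar v=v/\beta$ is the point of least norm in the closed convex set $\{z:\omega+L_gh\,z\ge0\}$. At $x\in E$ this set contains $-w$, because that correction stops the plant and $\alpha(h)\ge0$. Hence $\bar v\cdot(-w-\bar v)\ge0$, which is (5). ∎

The sequence $h_i$ is constructed in Sections IV–VI.

**Remark 1.** The same argument gives (5) for every $\beta\ge1$ and for a QP with any number of barriers and class $\mathcal K$ functions, as long as the barriers are nonnegative. It does use that the QP and the cost are written in the same norm.

## IV. Slowing Down Near Rest States

Any trajectory can be made to satisfy (5) by slowing it down while it is near $E$. The next lemma bounds the price.

**Lemma 1.** Let $\beta>1$ and $\varepsilon>0$. Let $v\in L^2[0,T]$ produce a trajectory $x$ that stays in $\Omega\cap\{U>2\}$ and ends in $\{U<4\}$. Then there is a smooth control $\hat v$ on some interval $[0,\hat T]$ such that:

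- its trajectory $\hat x$ from $x(0)$ also stays in $\Omega\cap\{U>2\}$ and ends in $\{U<4\}$;
- $Q_\beta(\hat x,\hat v)<0$ whenever $\hat x\in E$;
- $\int|\hat v|^2\le\Lambda(\beta)\int|v|^2+\varepsilon$.

If $v$ obeys (5), the factor $\Lambda(\beta)$ can be omitted.

**Proof.** For $\beta\ge2$, $Q_2<0$ implies $Q_\beta<0$, and $\Lambda(2)=1$. So we may assume $\beta\le2$.

Put $z=w(x)+v$ and $d(t)=|F^\perp(x(t))|$, so that $\dot x=F^\perp+gz$. Since $F\ne0$ along the trajectory, $|w|\ge c$ at all times at which $d$ is small enough. At those times let
$$\sigma=\max\{s\in[0,1]: Q_\beta(x,sz-w)\le0\}.$$
The inequality holds whenever $|sz|\le(\beta-1)|w|$. Therefore
$$1/\sigma\le C(1+|v|). \tag{6}$$
We claim that
$$|\sigma z-w|^2/\sigma\le\Lambda(\beta)|v|^2. \tag{7}$$
This is clear if $\sigma=1$ or if $v':=\sigma z-w$ vanishes. Otherwise $Q_\beta(x,v')=0$. With $e=v'/|v'|$, this gives $w\cdot e=-|v'|/\beta$ and $\sigma z\cdot e=(\beta-1)|v'|/\beta$. Thus
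$$|v|\ge(z-w)\cdot e=\frac{|v'|}{\beta}\Big(\frac{\beta-1}{\sigma}+1\Big)\ge\frac{2|v'|}{\beta}\sqrt{\frac{\beta-1}{\sigma}},$$
which is (7).

Fix $\theta\in(0,1)$. For small $\eta>0$, let $\sigma_\eta=\theta\sigma$ where $d\le\eta$, and $\sigma_\eta=1$ elsewhere. Introduce the time $ds=dt/\sigma_\eta$, the curve $\bar x(s)=x(t(s))$, and the control $\bar v=\sigma_\eta z-w$. Then
$$\frac{d\bar x}{ds}=F(\bar x)+g(\bar x)\bar v-(1-\sigma_\eta)F^\perp(\bar x).$$
By (6), the new duration and $\int|\bar v|\,ds$ are bounded uniformly in $\eta$. Also by (6), the last term has $L^1(ds)$ norm at most
$$C\eta\int_{\{0<d\le\eta\}}(1+|v|)\,dt=o(\eta).$$
By Gronwall's inequality, the solution of (1) under $\bar v$ stays within $o(\eta)$ of $\bar x$.

Where $d\le\eta$, the control $\bar v$ is bounded. There, convexity of $Q_\beta$ in $v$ gives
$$Q_\beta(\bar x,\bar v)\le(1-\theta)Q_\beta(\bar x,-w)=-(1-\theta)(\beta-1)|w|^2. \tag{8}$$
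Let $\hat v$ be a mollification of $\bar v$, reflected at the endpoints. Take $\eta$ small and then the mollifier narrow. If $\hat x(s)\in E$, then $d\le\eta$ on the whole averaging window around $s$. So (8), continuity of $w$, and Jensen's inequality give $Q_\beta(\hat x(s),\hat v(s))<0$. The first property holds because $\hat x$ is close to $\bar x$.

Finally,
$$\int|\bar v|^2ds=\int|\sigma_\eta z-w|^2\sigma_\eta^{-1}\,dt.$$
Where $d>\eta$ the integrand is $|v|^2$. Where $d\le\eta$ it is at most
$$|\sigma z-w|^2/\sigma+(\theta^{-1}-1)|w|^2/\sigma.$$
For $\theta$ near $1$, the cost bound follows from (6) and (7). If $v$ obeys (5), then $\sigma=1$ almost everywhere on $\{d=0\}$, and the contribution of $\{0<d\le\eta\}$ tends to zero with $\eta$. ∎

**Theorem 3.** Under Assumptions 1 and 2, $V^*\le V_\beta\le\Lambda(\beta)V^*$ on $\Omega$ for every $\beta>1$. If $|E|=0$, then $V_\beta=V^*$ almost everywhere.

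**Proof.** The first inequality is immediate, and both functions vanish on $\{U\le4\}$.

Let $U(x_0)>4$ and $V^*(x_0)<\infty$. By (4) and Lemma 4 in the Appendix, some trajectory in $\Omega$ reaches $\{U=3\}$ at cost at most $V^*(x_0)+\varepsilon$. Stop it at its first arrival, apply Lemma 1, and continue with $v=0$. This proves the second inequality.

Now let $|E|=0$. Consider the countably many polynomial controls with rational coefficients and rational durations. For each of them, the initial states whose trajectories stay in $\Omega$ form an open set, on which the flow maps are diffeomorphisms. By Fubini's theorem, almost all of these trajectories spend zero time in $E$. Take $x_0$ outside the resulting countable union of null sets. Approximate its stopped control by a member of the family, and continue with $v=0$. Then (5) holds, so $V_\beta(x_0)\le V^*(x_0)+2\varepsilon$. ∎

## V. From Open-Loop Controls to a Smooth Feedback

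Define the convex sets
$$A_\beta(x)=\begin{cases}\mathbb R^m,&x\notin E,\\ \{0\}\cup\{v:Q_\beta(x,v)<0\},&x\in E.\end{cases}$$

**Lemma 2.** Let $\beta>1$, $\varepsilon>0$, and $V_\beta(x_0)<\infty$. There are a neighborhood $\mathcal N$ of $x_0$ and a smooth control $v$ on some $[0,T]$, $T>0$, of cost at most $V_\beta(x_0)+\varepsilon$, such that every trajectory from $\mathcal N$ satisfies
$$x(t)\in\Omega,\qquad v(t)\in A_\beta(x(t)),\qquad U(x(t))\le2\Rightarrow v(t)=0,\qquad U(x(T))<1 .$$

**Proof.** If $U(x_0)<4$, take $v=0$. Otherwise stop a near-optimal control when $U$ first equals $3$, and apply Lemma 1. The compact curve $(\hat x,\hat v)$ lies in the open set $\{x\notin E\text{ or }Q_\beta<0\}$. Hence $\hat v(s)\in A_\beta(x)$ for all $x$ near $\hat x(s)$, uniformly in $s$.

Bring $\hat v$ smoothly to zero on a short final interval, by a factor in $[0,1]$. This preserves membership in $A_\beta$. Continue with $v=0$ until $U<1$, and use continuous dependence on the initial state. ∎

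In particular, $V_\beta$ is upper semicontinuous, hence measurable.

**Definition 2.** A smooth feedback $k:\Omega\to\mathbb R^m$ with compact support is *admissible for* a compact set $K\subset\Omega$ if:

- $k(x)\in A_\beta(x)$ everywhere, and $k=0$ on $\{U\le2\}$;
- all trajectories of $F+gk$ from $K$ stay in $\Omega$ and reach $\{U<1\}$.

Its cost is denoted by $J_k$.

**Theorem 4.** Let Assumptions 1 and 2 hold, and let $\beta>1$ and $\varepsilon>0$. There are a compact set $K\subset\{V_\beta<\infty\}$ with $|\{V_\beta<\infty\}\setminus K|<\varepsilon$, and a feedback $k$ admissible for $K$, such that $J_k\le V_\beta+\varepsilon$ on $K$.

**Proof.** By Lusin's theorem, $V_\beta$ is finite and continuous on a compact set $K_0$ that omits less than $\varepsilon/2$ of $\{V_\beta<\infty\}$. Fix $\eta>0$. Cover $K_0$ by finitely many neighborhoods $\mathcal N_i$ from Lemma 2, with controls $v_i$ on $[0,T_i]$ and costs $c_i$. Take them so small that $c_i\le V_\beta+\eta$ on $K_0\cap\mathcal N_i$.

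Choose smooth $\mu_i\ge0$ with compact support in $\mathcal N_i$, so that $\mu=\sum\mu_i$ equals $1$ on $K_0$. By making the integral of $\mu$ outside $K_0$ small, we obtain
$$\sum_ic_i\int\mu_i\le\int_{K_0}V_\beta+\eta(|K_0|+1). \tag{9}$$

Let $\rho_i(t,x)$ be the density obtained by transporting $\mu_i$ along $F+gv_i(t)$. Set
$$\rho=\sum_i\int_0^{T_i}\rho_i\,dt,\qquad \pi=\sum_i\int_0^{T_i}v_i\rho_i\,dt .$$
Both are smooth with compact support in $\Omega$, and $\rho>0$ on $K_0$.

On $\{\rho>0\}$ define $k=\pi/\rho$ and $X=F+gk$. The value $k(x)$ is an average of elements of $A_\beta(x)$, so it belongs to that convex set. Also $k$ is bounded, and it vanishes where $U\le2$. Jensen's inequality gives
$$\int|k|^2\rho\le\sum_ic_i\int\mu_i. \tag{10}$$
The terminal densities are supported in $\{U<1\}$. Integrating the continuity equations in time therefore gives $\operatorname{div}(\rho X)=\mu$ on the open set $P=\{\rho>0,\ U>1\}$.

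Let $\phi_t$ be the flow of $X$ in $P$, and let $\tau(x)$ be its forward existence time. By Liouville's formula,
$$\mu(\phi_{-t}y)\det D\phi_{-t}(y)=-\frac{d}{dt}\big[\rho(\phi_{-t}y)\det D\phi_{-t}(y)\big].$$
The time integral of the left side is thus at most $\rho(y)$. The change of variables $y=\phi_tx$ now yields, for every Borel function $\psi\ge0$,
$$\int_P\mu(x)\int_0^{\tau(x)}\psi(\phi_tx)\,dt\,dx\le\int_P\psi\rho . \tag{11}$$

First take $\psi=1+|\nabla\rho|/\rho$, for which the right side is finite. For almost every $x\in K_0\cap P$, the time $\tau(x)$ is finite and $\log\rho$ has bounded variation along the trajectory. Since $X$ is bounded, the trajectory has an endpoint. There $\rho>0$, so necessarily $U=1$. Continued with $v=0$, the trajectory obeys (5), and hence $J_k(x)\ge V_\beta(x)$. On $K_0\setminus P$ both costs are zero.

Next take $\psi=|k|^2$. From (9)–(11),
$$\int_{K_0}(J_k-V_\beta)\le\eta(|K_0|+1).$$
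For small $\eta$, Markov's inequality gives a compact set $K\subset K_0$ with $|K_0\setminus K|<\varepsilon/2$, on which the preceding paragraph applies and $J_k\le V_\beta+\varepsilon$.

Extend $k$ by zero to $\{U<2\}$. By continuous dependence, the trajectories from $K$ remain in a compact subset of the open set $\{\rho>0\}\cup\{U<2\}$. Multiplying $k$ by a cutoff equal to $1$ on that subset completes the proof. ∎

## VI. From a Feedback to a Barrier

We first remove $\alpha$ from the problem. Let $\Gamma(r)=\int_1^rds/\alpha(s)$ for $r>0$. Since $\alpha$ is Lipschitz at zero, $\Gamma(0+)=-\infty$. In terms of $H=\Gamma(h)$, the filter (3) on $\Omega$ is $v=\kappa(x,\nabla H)$, where
$$\kappa(x,p)=\beta\,a_+\frac{b}{|b|^2},\qquad a=-p\cdot F-1,\qquad b=g^Tp .$$
Condition (2) says that $(x,\nabla H)$ lies in the open set $D=\{(x,p): b\ne0\text{ or }a<0\}$, on which $\kappa$ is locally Lipschitz. Three facts follow from the definitions.

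- **(D1)** If $p\cdot(F+gv)>-1$ for some $v$, then $(x,p)\in D$.
- **(D2)** If $(x,p)\in D$, then $p\cdot(F+g\kappa(x,p))\ge-1$.
- **(D3)** If $(x,p)\in D$, then $(x,\theta p)\in D$ for $0\le\theta\le1$.

**Lemma 3.** Let $G$ be smooth with compact support in $\Omega$, with $(x,\nabla G)\in D$ on $\Omega$. For every compact $Z\subset\Omega$ there is $h\in\mathcal H$ with $\nabla\Gamma(h)=\nabla G$ on $Z$.

**Proof.** Choose $r>0$ so small that the layer $\{0\le h_0\le r\}$ misses $Z\cup\operatorname{supp}G$, that $L_gh_0=0$ implies $L_Fh_0>0$ in the layer, and that $\Gamma(r)+\max G<0$.

Take a smooth $\varphi$ with $0\le\varphi'\le1$, equal to the identity below $\Gamma(r)-1$ and constant above $\Gamma(r)$. Set $h=\Gamma^{-1}(\varphi(\Gamma(h_0))+G)$ on $\Omega$, and $h=h_0$ elsewhere. The two expressions agree near $\partial\Omega$. Condition (2) holds in the layer by (D3) and Assumption 1, and on the rest of $\Omega$ by the hypothesis on $G$. ∎

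**Theorem 5.** Let Assumptions 1 and 2 hold, let $\beta>1$, and let $k$ be admissible for $K$. For every $\varepsilon>0$ there is $h\in\mathcal H$ such that $J_\beta(h,\cdot)\le J_k+\varepsilon$ on $K$, except on a set of measure less than $\varepsilon$. Moreover, $\omega>0$ on $\{U\le1\}$.

The proof builds a narrow ridge of the barrier along a trajectory of $k$. Curving the ridge keeps nearby filtered trajectories on it. Finitely many disjoint ridges then carry most of $K$.

**Proof.**

*Step 1: a covector field.* Choose a small $\eta>0$ for which $\{|k|=2\eta\}$ is a null set. On the compact set $\{|k|\ge\eta\}$ put
$$p_0=g(g^Tg)^{-1}k-sF^\perp,\qquad \Delta=-\beta p_0\cdot F-|k|^2=\beta s|F^\perp|^2-Q_\beta(x,k).$$
On this set $Q_\beta(x,k)<0$ wherever $F^\perp=0$. So $\Delta>0$ for a large constant $s$. For $p_1=\beta p_0/\Delta$ we have
$$a=A:=|k|^2/\Delta,\qquad b=\beta k/\Delta,\qquad \kappa(x,p_1)=k.$$

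Take smooth functions $\theta_1,\theta_2$ of $|k|$, with values in $[0,1]$, such that:

- $\theta_1>0$ exactly when $|k|>2\eta$, and $\theta_1=1$ when $|k|\ge3\eta$;
- $\theta_2>0$ exactly when $|k|<2\eta$, and $\theta_2=1$ when $|k|\le3\eta/2$.

Define
$$\hat a=\theta_1A-\theta_2,\qquad p=\frac{1+\hat a}{1+A}\,p_1,$$
with $\hat a=-1$ and $p=0$ where $|k|<\eta$. Then $p$ is smooth, $(x,p)\in D$ by (D3), and $a(x,p)=\hat a$ vanishes only on a null set. Furthermore,
$$\tilde k:=\kappa(x,p)=\frac{\theta_1(1+A)}{1+\theta_1A}\,k$$
is smooth, and $|\tilde k-k|\le3\eta$. For small $\eta$, the trajectories of $X=F+g\tilde k$ from $K$ therefore stay in $\Omega$, reach $\{U<1\}$, and have cost $J_{\tilde k}\le J_k+\varepsilon/2$.

*Step 2: flow coordinates.* On $\{U\le2\}$ we have $p=0$ and $X=F$. Each orbit of $X$ thus meets the compact hypersurface $\Sigma=\{U=1\}$ at most once, and transversally. The flow $\Phi(t,y)$ of $X$ in $\Omega$, started at $y\in\Sigma$, gives smooth coordinates on an open set, in which $X=\partial/\partial t$. This open set contains $K_1=K\cap\{U\ge1\}$, on which $t\le0$.

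Let $\Sigma_1\subset\Sigma$ be the projection of $K_1$. By Fubini's theorem, the orbit through almost every $y_0\in\Sigma_1$ spends zero time in $\{\hat a=0\}$. Fix such a point, and use a chart of $\Sigma$ translated so that $y_0=0$.

Choose $t_0<t_1<0$ such that $\Phi(t_0,0)$ is defined and all points of $K_1$ on this orbit have $t>t_1$. For small $\delta$, the tube $\{t\ge t_0,\ |y|\le\delta\}$ is defined. By compactness, all points of $K_1$ with $|y|\le\delta$ have $t>t_1$.

*Step 3: the ridge.* Fix $\varepsilon_1>0$. We choose $\lambda\in(0,\frac12)$ small, then $N$ large, then $\delta$ small. In this step $C$ is independent of $\lambda,N,\delta$, and $o(\cdot)$ refers to $\delta\to0$.

Let $a_0(t)=\hat a(\Phi(t,0))$. Take a smooth $\chi(t)\in[0,1]$ that equals $1$ where $a_0\ge2\lambda$ and $0$ where $a_0\le\lambda$. Write the covector field as $p=p_t\,dt+p_y\cdot dy$, and define
$$G_0(t,y)=M+\int_0^tp_t(s,0)\,ds+p_y(t,0)\cdot y-\tfrac12N\chi(t)|y|^2 .$$
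Choose $M$ so that $G_0>0$ on the tube. Note that $G_0=M$ for $t\ge0$.

With $q=\nabla G_0$ and $\nu=\nabla(\frac12|y|^2)$, we have for small $\delta$
$$q=p-N\chi\nu+\xi,\qquad |\xi|+|\nu|\le C|y|. \tag{12}$$
In particular $(x,q)\in D$. Let $Y=F+g\kappa(x,q)$ and $\zeta=g^T\nu$. Since $\nu\cdot X=0$,
$$\nu\cdot Y=\zeta\cdot\big(\kappa(x,q)-\kappa(x,p)\big).$$

Where $a>0$, the relation $\nu\cdot X=0$ reads $-\nu\cdot F=\beta a\,(b\cdot\zeta)/|b|^2$. Differentiating $\kappa$ in $p$ and substituting this relation gives the key inequality
$$\zeta\cdot D_p\kappa(x,p)\,\nu=\frac{\beta a}{|b|^2}\Big[|\zeta|^2+(\beta-2)\frac{(b\cdot\zeta)^2}{|b|^2}\Big]\ge\frac{\beta a}{|b|^2}\min\{1,\beta-1\}\,|\zeta|^2 . \tag{13}$$
For small $\delta$ there are three cases.

- If $a_0(t)\le-\lambda$, both values of $\kappa$ vanish, and $\nu\cdot Y=0$.
- If $|a_0(t)|\le\lambda$, then $\chi=0$. The Lipschitz property and (12) give $\nu\cdot Y\le C|y|^2$.
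- If $a_0(t)\ge\lambda$, then $\kappa$ is smooth near $(x,p)$. By (12), (13), and Taylor's formula, for some $c_\lambda>0$,
$$\nu\cdot Y\le-c_\lambda N\chi|\zeta|^2+C|\zeta||y|+o(|y|^2).$$
This is at most $C|y|^2$. Where $a_0\ge2\lambda$, it is at most $(C/(c_\lambda N)+o(1))|y|^2$.

The measure of $\{t\in[t_0,0]:|a_0(t)|\le2\lambda\}$ tends to zero with $\lambda$. We can therefore choose $\lambda$, $N$, and a smooth $r(t)\ge0$ that vanishes for $t\ge0$, so that for all small $\delta$
$$4\,\nu\cdot Y\le r(t)|y|^2,\qquad\int_{t_0}^0r\,dt\le\varepsilon_1 .$$
Also $Y\cdot\nabla t=1+o(1)\ge\frac12$. It follows that
$$R:=|y|^2\exp\Big(-\int_{t_0}^tr\Big)\quad\text{satisfies}\quad Y\cdot\nabla R\le0. \tag{14}$$

*Step 4: cutting off the ridge.* Let $\psi_1(R)$ be smooth and nonincreasing, equal to $1$ for $R\le e^{-3\varepsilon_1}\delta^2$ and to $0$ for $R\ge e^{-2\varepsilon_1}\delta^2$.

Let $\psi_2(t)$ be smooth, zero near $t_0$, nondecreasing on $[t_0,t_1]$, and equal to $1$ on $[t_1,0]$. For $t\ge0$ let it decrease to zero in finite time, with $M|\psi_2'|\le\frac12$.

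Put $\psi=\psi_1\psi_2$ and $G=\psi G_0$. This function has compact support in the interior of the tube. We check that $(x,\nabla G)\in D$.

- For $t\ge0$ we have $G=M\psi$ and $F\cdot\nabla G\ge-\frac12$. Thus $a<0$, and the filter is inactive.
- For $t\le0$ we have $Y\cdot\nabla\psi\ge0$ by (14), so $Y\cdot\nabla G\ge-\psi$ by (D2). If $\psi<1$, then (D1) applies. If $\psi=1$, then $\psi$ is at its maximum, so $\nabla\psi=0$ and $\nabla G=q$.

Take an initial state in $K_1$ with $|y|^2\le e^{-3\varepsilon_1}\delta^2$. By (14), its $Y$-trajectory stays in $\{\psi=1\}$ until it reaches $\Sigma$. By uniqueness, it is also the trajectory of $F+g\kappa(x,\nabla G)$.

As $\delta\to0$, its cost and $J_{\tilde k}$ both differ by $o(1)$, uniformly, from $\int_t^0|\tilde k(\Phi(s,0))|^2ds$, where $t$ is the initial coordinate. So for all small $\delta$ its cost up to $\Sigma$ is at most $J_k+\varepsilon$.

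*Step 5: packing.* Up to a null set, $\Sigma$ is a finite disjoint union of open sets, each relatively compact in a chart. Use these charts above, and measure subsets of $\Sigma$ in them. Steps 3 and 4 apply to all sufficiently small closed balls around almost every point of $\Sigma_1$. By Vitali's covering theorem, finitely many disjoint such balls cover $\Sigma_1$ up to measure $\varepsilon_1$.

Shrinking their radii by the factor $e^{-3\varepsilon_1/2}$ loses a further $O(\varepsilon_1)$. Since $t$ and the Jacobian of $\Phi$ are bounded on $K_1$, the part of $K_1$ that does not project into a shrunken ball has measure $O(\varepsilon_1)$. The constant does not depend on the balls. Choose $\varepsilon_1$ so that this measure is less than $\varepsilon$.

The tubes are disjoint. Add their functions $G$ and apply Lemma 3, with $Z$ the union of their supports and $\{U\le1\}$. On $\{U\le1\}$ the sum satisfies $F\cdot\nabla G\ge-\frac12$. Hence $\omega>0$ there, and no cost is incurred in that forward invariant set. ∎

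**Completion of the proof of Theorem 2.** Apply Theorems 4 and 5 with $\varepsilon=2^{-i}$. This gives $h_i\in\mathcal H$ with $J_\beta(h_i,\cdot)\le V_\beta+2^{1-i}$ outside a set of measure less than $2^{1-i}$. The Borel–Cantelli lemma and the inequality $J_\beta\ge V_\beta$ give convergence almost everywhere. ∎

Theorems 2 and 3 prove parts (a) and (b) of Theorem 1.

## VII. Is a Gain Below Two Enough?

For plants that can stop anywhere, it is not. The following result proves Theorem 1(c). By Remark 1, it also covers QPs with several barriers.

**Theorem 6.** Let Assumptions 1 and 2 hold, with $E=\mathcal C$ and $1\le\beta<2$. There is $c>0$ such that every trajectory in $\mathcal C$ from $x_0\in\Omega$ that obeys (5) and has finite cost $J$ satisfies
$$J\ge V^*(x_0)+c\,\frac{V^*(x_0)^2}{1+V^*(x_0)}.$$

**Proof.** We may assume $U(x_0)>1$. Let $T$ be the time in (4) and $J_1=\int_0^T|v|^2dt$. Then $V^*(x_0)\le J_1\le J$.

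On $[0,T]$ we have $w\ne0$ and $\dot x=gz$, where $z=w+v$. By (5),
$$|w|^2-|z|^2=-2w\cdot v-|v|^2\ge(2/\beta-1)|v|^2 .$$
Since $w$ is bounded, $|w|-|z|\ge c|v|^2$.

Traverse the same path faster, in the time $ds=\theta\,dt$, where $\theta=(|w|+|z|)/(2|w|)\in[\frac12,1]$. The new correction is $z/\theta-w$. Since $\theta\ge|z|/|w|$,
$$\theta\,|z/\theta-w|^2=|v|^2-(1-\theta)\big(|w|^2-|z|^2/\theta\big)\le|v|^2-\tfrac12(|w|-|z|)^2 .$$
Continue with zero correction. The Cauchy–Schwarz inequality and (4) give
$$V^*(x_0)\le J_1-c\int_0^T|v|^4dt\le J_1-c\,\frac{J_1^2}{1+J_1}.$$
The claim follows because $s^2/(1+s)$ is increasing for $s\ge0$. ∎

The next example proves Theorem 1(d).

**Example 1.** Let $\dot x=u$ in $\mathbb R^2$ and $u_0=-x$, so that $w=-x$. Consider the arc that runs from $x_0=(1,0)$ to $(2,0)$, then along the circle $|x|=2$ through a small angle $\vartheta$, and then radially to the origin. Let $\mathcal C$ be a smoothly bounded closed neighborhood of this arc, lying within distance $\delta$ of it, where $2\delta<\sin\vartheta$. Assumptions 1 and 2 hold, with $U$ a multiple of $|x|^2$.

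Following the arc at speed $|x|$ costs $\int_1^24r\,dr=6$ on the first piece, $8\vartheta$ on the second, and nothing on the third. Thus $V^*(x_0)\le6+8\vartheta$.

For $1\le\beta<2$, constraint (5) gives $|v|\le\beta|x|$. Since $(s-1)/s^2$ increases on $(0,2]$,
$$\frac{d}{dt}\frac{|x|^2}{2}\le|x|\,(|v|-|x|)\le\frac{\beta-1}{\beta^2}|v|^2 .$$
By (4), a trajectory of finite cost reaches a small disc around the origin. To do so within $\mathcal C$, it must first reach $|x|\ge2-\delta$.

For $\beta=1$ this is impossible, so every barrier gives infinite cost. For $1<\beta<2$, every barrier gives
$$J_\beta(h,x_0)\ge\frac{\beta^2}{\beta-1}\Big(\frac32-2\delta\Big)=\Lambda(\beta)(6-8\delta).$$
Up to arbitrarily small errors, both bounds hold on an open set of initial states around $x_0$. Letting $\vartheta\to0$ shows that $\Lambda(\beta)$ cannot be lowered. ∎

## VIII. Consequences for Barrier Tuning

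The optimum can be approached within the usual parametric families.

**Corollary 1.** Let Assumptions 1 and 2 hold and let $\beta>1$. Let $\mathcal P$ be a family of smooth functions that is dense in $C^1(\mathcal C)$, such as the polynomials. There are $P_i\in\mathcal P$ such that the barriers $h_0e^{P_i}$ satisfy (2) on $\mathcal C$ and $J_\beta(h_0e^{P_i},x)\to V_\beta(x)$ almost everywhere. For $\beta\ge2$ the limit is $V^*(x)$.

**Proof.** Let $h$ be a member of the sequence built for Theorem 2. The function $\log(h/h_0)$ is smooth on $\mathcal C$, so $h$ is a $C^1$ limit of functions $h_0e^P$. By compactness, both (2) and the inequality $\omega>0$ on $\{U\le1\}$ survive the approximation. The filters converge uniformly on $\mathcal C$.

By (4), each trajectory of finite cost enters $\{U<1\}$ in finite time, and both filters are inactive there. Hence the costs converge at each such initial state. The inequality in Theorem 2 holds for the new barriers with the same proof. Egorov's theorem and the Borel–Cantelli lemma finish the argument. ∎

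**Example 2.** Let the plant be linear, and let $u_0$ be the LQR feedback for $\int(x^TSx+|u|^2)dt$ with $S>0$ and Riccati solution $\Pi$. Completing the square shows that a safe trajectory has cost $x_0^T\Pi x_0+\int|v|^2dt$. Under Assumption 1, with $0\in\Omega$, the doubled QP therefore approaches the *state-constrained* LQR cost from almost every initial state. The safe set need not be convex. ∎

**Remark 2.** Convergence in Theorem 1(a) cannot in general be uniform. Let $\mathcal A$ be a point and suppose that $J_\beta(h,\cdot)$ is finite on all of $\Omega$. The filter is inactive near $\mathcal A$, and the argument for (4) applies to every sublevel set of $U$. So $\mathcal A$ is asymptotically stable and attracts all of $\Omega$, which forces $\Omega$ to be contractible. For a single integrator in an annulus, every barrier thus has infinite cost somewhere, although $V^*$ is finite everywhere.

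**Remark 3.** Reshaping the barrier preserves the certificate of disturbance-to-state safety (DSSf) in [9]. Inside $\mathcal C$, the DSSf-CBF condition reduces to the ordinary CBF condition. Outside $\mathcal C$, we have $h=h_0$. If $h_0$ is a DSSf-CBF with the function $\alpha$, then so is every $h\in\mathcal H$, with the same gain function.

## IX. Conclusions

Under Assumptions 1 and 2, the gain that makes the QP filter inverse optimal is also the least gain at which a choice of barrier always approaches the true minimum of total intervention, from almost every state. Below that gain, a plant that can stop is made to follow its detours too slowly. The resulting loss is described exactly by (5) for $\beta>1$.

These are existence results and performance limits. The barriers depend on the nominal feedback, and we give no bound on their derivatives or on the effort of computing them. Unsafe setpoints, input constraints, and optimality under disturbances or noise are not covered.

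## Appendix: Moving a Trajectory off the Boundary

**Lemma 4.** Let Assumption 1 hold, and let $v\in L^2[0,T]$ produce a trajectory $x$ in $\mathcal C$ with $x(0)\in\Omega$. For every $\varepsilon>0$ there is a control of cost at most $\int_0^T|v|^2dt+\varepsilon$ whose trajectory from $x(0)$ stays in $\Omega$ and ends within $\varepsilon$ of $x(T)$.

**Proof.** By Assumption 1, a large multiple $k_0$ of $(L_gh_0)^T$ gives $\dot h_0\ge c_0>0$ in a layer $\{0\le h_0\le r\}$. Let $S$ bound $|F+gk_0|$ there.

Split $[0,T]$ into $l$ pieces, starting at times $t_1,\dots,t_l$, on each of which $\int(1+|v|)dt\le\theta$. For small $\theta$, $h_0(x)$ varies by less than $r/4$ on each piece. Let $y$ be another solution in $\mathcal C$, driven by $v$ on one piece and starting at distance $\Delta$ from $x$. By Gronwall's inequality, $|y-x|\le2\Delta$, and $h_0(y)-h_0(x)$ varies by at most $L\theta\Delta$. Here $L$ depends only on $F,g,h_0$. Fix $\theta$ with $4LS\theta<c_0$.

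Build $y$ piece by piece from $x(0)$, using $v$ on each piece. If $h_0(x(t_i))<r/2$, first apply $k_0$ for a time $\tau_i=\tau^{l+1-i}$. As $\tau\to0$, the error inherited from earlier pieces is $o(\tau_i)$. So after the inserted arc,
$$\Delta\le2S\tau_i,\qquad h_0(y)-h_0(x)\ge c_0\tau_i/2 .$$
It follows that $h_0(y)>h_0(x)\ge0$ throughout that piece. On the inserted arcs $h_0$ increases. On the remaining pieces $h_0(x)\ge r/4$ and $|y-x|=O(\tau)$. The added cost and the endpoint error both tend to zero with $\tau$. ∎
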